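# Resonance and Acceleration in Multirate Training with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Multirate training refreshes the gradient of a model's slow parameters once every $k$ steps. Vlaar and Leimkuhler observed that it works better if these parameters drift linearly between refreshes. We ask how this drift changes the stepsizes that momentum allows. For every $k$ and every momentum $\mu\ge 1/2$ we determine, up to absolute constants, the largest stepsize $h$ that is stable on all positive definite quadratic losses of curvature at most $L$, with and without drift. For fixed $k$ and $\mu\to1$, the threshold for $hL$ is asymptotic to $8k(1-\mu)/(k+1)$ without drift and tends to $4k\sin^2(\pi/2k)$ with drift. At fixed $k$, only the scheme with drift keeps Polyak's square-root acceleration. However, a resonance makes its threshold non-monotone in $k$. As $\mu\to1$ the worst ratio is $k\approx2.94\,(1-\mu)^{-3/4}$, where the threshold is approximately $18.74\,(1-\mu)^{3/4}$. Both constants are obtained in closed form.

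## 1. Introduction

Multirate methods save work by evaluating the expensive part of a system less often than the cheap part. Vlaar & Leimkuhler (2022) brought this idea to neural networks. They split the parameters into a slow and a fast block, give each block a momentum buffer, and compute $k$ fast gradients per slow gradient. Their main algorithmic device is *linear drift*: the slow update is spread evenly over the $k$ fast steps.

Linear drift improves accuracy in their ablation study. Their convergence theorem, however, concerns the method without momentum and does not compare drift with its absence. They also note a kinship with multiple time-stepping in molecular dynamics, where stepsizes are limited by resonance. This raises a question: **how much stability does linear drift buy in the presence of momentum, and does resonance take it away again?**

The effect is already large at the setting $k=5$, $\mu=0.9$ of their main experiments. With drift, we prove convergence on every positive definite quadratic with $hL\le1.81$. Without drift, there is a quadratic in two variables with $hL=0.69$ on which the method diverges. The two schemes use the same number of gradients.

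Our results are the following.

- (Section 3) We find the stability thresholds of both schemes up to absolute constants, for all $k$, all $\mu\ge1/2$ and in all dimensions.
- (Section 4.1) For fixed $k$ we find the exact asymptotics of both thresholds as $\mu\to1$.
- (Section 4.2) We show that the stepsize which is safe for every $k$ under linear drift scales as $(1-\mu)^{3/4}$, and we compute the sharp constant.
- (Section 5) For fixed $k$ we show that the scheme with drift accelerates, and that no tuning of the scheme without drift does.

## 2. Background

The heavy-ball method updates $p:=\mu p+\nabla f(\theta)$ and $\theta:=\theta-hp$, where $0\le\mu<1$. On a positive definite quadratic with largest eigenvalue $L$, it converges exactly when $hL<2(1+\mu)$. For condition number $\kappa$, its best convergence factor is $1-\Theta(\kappa^{-1/2})$ (Polyak, 1964). This speed-up relies on keeping $hL$ of order one while $\mu\to1$.

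Throughout we write
$$\varepsilon=1-\mu,\qquad \gamma=k\varepsilon,\qquad R=\mu^{k/2},\qquad Q=\mu^k .$$
Here $\varepsilon$ is the friction, and $R$ is the factor by which a fast oscillation decays between two slow gradients. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. For $\mu\ge1/2$ we often use
$$e^{-\gamma}\le R\le e^{-\gamma/2},\qquad 1-R\asymp\min\{1,\gamma\},\qquad \gamma R\le2(1-R),\qquad 1-Q\le\gamma .$$

## 3. Stability of Multirate Training

### 3.1 The Two Schemes

Partition the parameters as $\theta=(\theta_S,\theta_F)$. One *cycle* of each scheme of Vlaar & Leimkuhler (2022) is as follows.

**Algorithm 1 (linear drift).**

1. Set $p_S:=\mu p_S+\nabla_Sf(\theta)$.
2. Repeat $k$ times: $\;p_F:=\mu p_F+\nabla_Ff(\theta)$, $\;\theta_F:=\theta_F-\frac hkp_F$, $\;\theta_S:=\theta_S-\frac hkp_S$.

**Algorithm 2 (no drift).**

1. Set $p_S:=\mu p_S+\nabla_Sf(\theta)$ and $\theta_S:=\theta_S-hp_S$.
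2. Repeat $k$ times: $\;p_F:=\mu p_F+\nabla_Ff(\theta)$, $\;\theta_F:=\theta_F-\frac hkp_F$.

### 3.2 Stability Analysis

**Assumption 3.1.** The loss is $f(\theta)=\frac12\theta^\top H\theta$ with $H$ symmetric and $0\prec H\preceq LI$. Gradients are exact.

A cycle is then a linear map of $(\theta,p)$, and we call it *stable* if its spectral radius is below one. For $a=1,2$, the *threshold* $\eta_a(k,\mu)$ is the supremum of the $\eta$ such that Algorithm $a$ is stable whenever $0\prec hH\prec\eta I$, for every dimension and partition. Uncoupled blocks show that $\eta_a\le2(1+\mu)$.

**Theorem 3.2.** *For all $k\ge1$ and $1/2\le\mu<1$,*
$$\eta_1(k,\mu)\asymp\min\Big\{1,\ \max\Big\{\frac1k,\ \Phi\Big\}\Big\},\qquad \eta_2(k,\mu)\asymp\min\{1,\Psi\},$$
*where*
$$\Phi=\Big(\frac{k\varepsilon^2(1-R)^4}{R^2}\Big)^{1/3},\qquad \Psi=\frac{\varepsilon}{(1+\gamma)R}.$$
*The upper bounds are witnessed by quadratics with one slow and one fast parameter, on which the iterates diverge exponentially from almost every initial state.*

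The proof is in Appendix C. Table 1 spells out the three regimes.

| Ratio $k$ | With drift | Without drift |
|---|---|---|
| $k\le\varepsilon^{-3/4}$ | $1/k$ | $\varepsilon$ |
| $\varepsilon^{-3/4}\le k\le\varepsilon^{-1}$ | $\varepsilon^2k^{5/3}$ | $\varepsilon$ |
| $k\ge\varepsilon^{-1}$ | $\min\{1,(k\varepsilon^2\mu^{-k})^{1/3}\}$ | $\min\{1,\mu^{-k/2}/k\}$ |

*Table 1. Order of the largest stable value of $hL$.*

In the last row $\Phi^3\asymp k\gamma^2\Psi^2$, so $\eta_1\gtrsim\eta_2$ in every regime.

**The two mechanisms.** Informally, without drift the fast block sees slow parameters that are on average $(k+1)/2k$ cycles ahead of the linear path. It runs ahead too and pulls the slow block after it. This acts as a negative friction of order $hL$, which competes with $\varepsilon$.

Drift removes this lead, but leaves a corner in the slow path once per cycle. When $khL\gtrsim1$, the corners can excite a fast mode that makes almost a whole number of oscillations per cycle. Sampling that mode once per cycle turns it into a slow force, which can again act as negative friction. For very large $k$ the oscillation dies out before it is sampled.

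**Other losses.** Suppose $f$ is $C^2$ with Hessian $0\prec H\preceq LI$ at a minimizer. The derivative of the cycle there is the linear map above, so $hL<\eta_a$ gives local linear convergence. For least squares with an independent minibatch for each gradient, the mean iterates follow the exact scheme, so our instabilities persist under sampling noise.

## 4. The Role of the Ratio $k$

### 4.1 Fixed Ratio

For the small ratios used in practice, Appendix B gives explicit constants.

**Theorem 4.1.** *Let $k\ge1$ and $0\le\mu<1$.*

*(i) With drift,*
$$\eta_1(k,\mu)\ge\bar\eta:=2(1+\mu)\,k\sin^2\frac{\pi}{2k},\qquad \lim_{\mu\to1}\eta_1(k,\mu)=4k\sin^2\frac\pi{2k}.$$

*(ii) Without drift, $\eta_2(k,\mu)\ge2\varepsilon$, and*
$$\lim_{\mu\to1}\frac{\eta_2(k,\mu)}{1-\mu}=\frac{8k}{k+1}.$$

For $k=2$, linear drift therefore keeps the whole single-rate range $hL<2(1+\mu)$. For every $k\ge3$ it loses part of that range when $\mu$ is close to one. Part (i) gives $\eta_1(5,0.9)>1.81$, and Eq. (12) gives $\eta_2(5,0.9)<0.69$.

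### 4.2 The Worst Ratio

Table 1 places the minimum of $\eta_1$ at $k\asymp\varepsilon^{-3/4}$. Appendix D determines the limiting curve there.

**Theorem 4.2.** *Let $\varepsilon\to0$ and $k\varepsilon^{3/4}\to K\in(0,\infty)$. Then*
$$\varepsilon^{-3/4}\,\eta_1(k,\mu)\to\Xi(K):=\min_{j\in\{1,2,\dots\}}\frac{4\pi^2j^2v_j^2}{K},$$
*where $v_j>1$ solves*
$$\frac{v^2(v-1)}{v+1}=\frac{K^4}{12\sqrt3\,\pi^3j^3}.$$
*Moreover, with $v_*=(1+\sqrt{37})/6$,*
$$\lim_{\mu\to1}\frac{\inf_k\eta_1(k,\mu)}{(1-\mu)^{3/4}}=4\pi^2\Big(\frac{v_*^6(v_*+1)}{12\sqrt3\,\pi^3(v_*-1)}\Big)^{1/4}\approx18.74 .$$
*This is the value of $\Xi$ at its unique minimizer $K_*=\big(12\sqrt3\,\pi^3v_*^2(v_*-1)/(v_*+1)\big)^{1/4}\approx2.94$.*

The index $j$ counts the oscillations per cycle of the destabilizing fast mode. Increasing $k$ at fixed $h$ only makes the fast steps smaller and more numerous. Yet for $\mu$ near one, the method passes from stable on all quadratics of curvature at most $L$, to divergent on some, and back to stable on all.

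## 5. Linear Drift and Acceleration

The gap between the thresholds also separates the convergence rates. Take the worst spectral radius of a cycle of Algorithm $a$ over all partitions and all $H$ with $(L/\kappa)I\preceq H\preceq LI$. Let $\varrho_a(k,\kappa)$ be its infimum over $h>0$ and $0\le\mu<1$.

**Theorem 5.1.** *For $\kappa\ge k\ge1$,*
$$1-\varrho_1(k,\kappa)\gtrsim\frac1{\sqrt{k\kappa}},\qquad 1-\varrho_2(k,\kappa)\lesssim\frac k\kappa .$$

The proof is in Appendix E. For fixed $k$, the scheme with drift asymptotically needs $O(\sqrt\kappa)$ slow gradients per digit of accuracy. The scheme without drift needs $\Omega(\kappa)$, however it is tuned.

## 6. Related Work

The closest optimization result we know is that of Sun et al. (2019), who study a cyclic block heavy-ball method that includes Algorithm 2 with $k=1$. They prove convergence for block stepsizes below $2(1-\mu)/L_i$, where $L_i$ is the block smoothness constant. Our bound $\eta_2\ge2\varepsilon$ is their energy argument. Theorem 4.1 shows that the factor $1-\mu$ is necessary even on quadratics. We know of no earlier stability threshold for Algorithm 1 with $0<\mu<1$ and $k>1$.

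At $\mu=1$, Algorithm 1 is a subcycling method of the kind introduced in structural dynamics by Belytschko et al. (1979). Instabilities of such methods were studied by Daniel (1998). Resonance is also well documented for impulse methods (Biesiadecki & Skeel, 1993) and asynchronous variational integrators (Fong et al., 2008). The limit in Theorem 4.1(i) is the analogue of the classical half-period barrier. Friction is known to suppress such resonances (Sandu & Schlick, 1999; Izaguirre et al., 2001). Our contribution is the sharp relation between friction, ratio and stepsize, uniformly over all Hessians.

Our proofs exclude eigenvalues from the unit circle using the sign of the imaginary part of a response function. This idea is familiar from control theory, for instance in the theory of negative imaginary systems (Lanzon & Petersen, 2008).

Yang et al. (2019) study the stability of momentum with delayed gradients, and Everett & Paquette (2026) study it with randomly sparse gradients. The linear stability models in these works are scalar or isotropic, whereas our instabilities come from the coupling between blocks. We state acceleration for quadratics because even the single-rate heavy-ball method does not accelerate on general smooth strongly convex functions (Goujaud et al., 2023).

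## 7. Discussion and Future Work

**Scope.** The thresholds are worst-case statements, and a given Hessian may avoid all resonances. Theorem 4.2 is asymptotic, so Theorem 4.1(i) and Eq. (12) are better guides at moderate momentum. We do not claim that stability explains the test accuracies reported by Vlaar & Leimkuhler (2022).

**More scales and separate momenta.** We have treated two blocks with a common momentum. We do not know whether the exponent $3/4$ persists for deeper hierarchies, or how separate momenta change the picture.

## 8. Conclusion

For a fixed ratio $k$, linear drift keeps the stable stepsize bounded away from zero as $\mu\to1$ and preserves acceleration. Over all ratios, it raises the safe value of $hL$ from order $1-\mu$ to order $(1-\mu)^{3/4}$, and resonance prevents any further gain.

---

## Appendix A. The Characteristic Equation

Write $hH=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}$. Let $x_n$ be the slow parameters after $n$ cycles and $y_t$ the fast parameters after $t$ fast steps. Eliminating the momenta gives
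$$\begin{aligned}x_{n+1}-(1+\mu)x_n+\mu x_{n-1}&=-(Ax_n+By_{nk}),\\ y_{t+1}-(1+\mu)y_t+\mu y_{t-1}&=-(B^\top X_t+Cy_t)/k .\end{aligned}\tag{1}$$
For $0\le l<k$, we have $X_{nk+l}=x_n+\frac lk(x_{n+1}-x_n)$ in Algorithm 1 and $X_{nk+l}=x_{n+1}$ in Algorithm 2. A number $z\ne0$ is an eigenvalue of the cycle exactly when (1) has a nonzero two-sided solution with $x_{n+1}=zx_n$ and $y_{t+k}=zy_t$. Put
$$q(z)=z-(1+\mu)+\mu/z,\qquad \rho=|z-1|^2 .$$

### A.1 One Fast Mode

Let $c>0$ and $\alpha=c/k<2(1+\mu)$. Define
$$s_{t+1}=(1+\mu-\alpha)s_t-\mu s_{t-1},\qquad s_{-1}=s_0=1 .$$
The characteristic roots satisfy $|r_\pm|<1$, $r_+r_-=\mu$ and $(1-r_+)(1-r_-)=\alpha$. With $[r]=\sum_{t=0}^{k-1}r^t$, set
$$R_\pm=r_\pm^k,\qquad P(z)=(z-R_+)(z-R_-),\qquad \Pi=P(1)=\alpha[r_+][r_-]\in(0,kc].$$
Let $D_m=\frac1k\sum_{l=0}^{k-1}s_{mk+l}$ for Algorithm 1 and $D_m=s_{(m+1)k}$ for Algorithm 2. Finally, set
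$$T=\sum_{m\ge0}D_m,\qquad \Lambda=T\Pi-(1-Q)D_0 .$$

**Lemma A.1.** *Let $|z|>|R_\pm|$ and $x_n=z^n$. The equation $y_{t+1}-(1+\mu)y_t+\mu y_{t-1}=\alpha(X_t-y_t)$ has a unique solution with $y_{t+k}=zy_t$. It satisfies $y_0=1-G(c,z)$, where*
$$G=(1-z^{-1})\sum_{m\ge0}D_mz^{-m}=\frac{(z-1)\big(D_0(z-1)+T\Pi\big)}{P(z)},\tag{2}$$
$$\operatorname{Im}G=\operatorname{Im}z\;\frac{T\Pi^2-\rho\Lambda-(1-|z|^2)D_0\Pi}{|P(z)|^2}.\tag{3}$$

*Proof.* Uniqueness holds because $z\ne R_\pm$. Substitution shows that $X_t-y_t=\sum_{m\ge0}s_m(X_{t-m}-X_{t-m-1})$ defines a solution. Taking $t=0$ gives the series in (2).

The sequence $D_m$ obeys the recurrence with characteristic polynomial $P$. Hence
$$\sum_m D_mz^{-m}=\frac{z\,\big(D_0z+D_1-(R_++R_-)D_0\big)}{P(z)}.$$
At $z=1$ this reads $T\Pi=D_0+D_1-(R_++R_-)D_0$, which gives the closed form. For (3), multiply the numerator in (2) by the conjugate of $P(z)=(z-1)^2+(\Pi+1-Q)(z-1)+\Pi$, and use $2\operatorname{Re}(z-1)=|z|^2-1-\rho$. ∎

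For $z=e^{i\omega}$ with $0<\omega<\pi$, define the *negative friction* of the mode by
$$N(c,\omega)=-\frac{\operatorname{Im}G}{\sin\omega}=\frac{\rho\Lambda-T\Pi^2}{|P(z)|^2}.\tag{4}$$
Summing the recurrence gives $\sum_{t\ge n}s_t=(s_n-\mu s_{n-1})/\alpha$. Also $s_{2k}-(R_++R_-)s_k=-Q$. Therefore
$$\text{Algorithm 1: }\ T=\varepsilon/c;\qquad\text{Algorithm 2: }\ T\Pi=s_k-Q,\quad\Lambda=-Q(1-s_k).\tag{5}$$

### A.2 Arbitrary Dimension

**Lemma A.2.** *(i) Let $0\prec hH\prec\eta I$ with $\eta\le2(1+\mu)$, and let $c_m$ be the eigenvalues of $C$. Let $z$ be an eigenvalue of the cycle with $|z|>|R_\pm|$ for every $c_m$. Then there are $\sigma>0$ and $\beta_m\ge0$ with*
$$q(z)+\sigma+\sum_m\beta_mG(c_m,z)=0,\qquad \sigma+\sum_m\frac{\eta\beta_m}{\eta-c_m}<\eta .\tag{6}$$
*Moreover, $\sigma\ge\lambda_{\min}(hH)\,(1+\sum_m\beta_m/c_m)$.*

*(ii) Conversely, let $\sigma,\beta>0$ and $hH=\begin{pmatrix}\sigma+\beta&\sqrt{\beta c}\\ \sqrt{\beta c}&c\end{pmatrix}$. Every root $|z|\ge1$ of $q+\sigma+\beta G(c,\cdot)$ is an eigenvalue of the cycle. If $c<\eta$ and $\sigma+\eta\beta/(\eta-c)<\eta$, then $0\prec hH\prec\eta I$.*

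*Proof.* (i) By uniqueness in Lemma A.1, the slow component $x=x_0$ of the eigensolution is nonzero. Normalize it to $|x|=1$. Let $e_m$ be orthonormal eigenvectors of $C$, and put $b_m=e_m^\top B^\top x$. Lemma A.1 gives
$$e_m^\top y_0=-(1-G(c_m,z))\,b_m/c_m .$$
Set $\beta_m=|b_m|^2/c_m$ and $\sigma=x^*Ax-\sum\beta_m$. The inner product of the slow equation with $x$ is the equation in (6). The inequality in (6) follows from positivity of the Schur complement of $\eta I-hH$. Finally, $\sigma$ is the quadratic form of $hH$ at $(x,-C^{-1}B^\top x)$, a vector of squared length $1+\sum\beta_m/c_m$.

(ii) Reverse these steps with $x=1$. ∎

Call a solution of (6) with $z=e^{i\omega}$, $0<\omega\le\pi$, $\sigma>0$, $\beta_m\ge0$ and $0<c_m<\eta$ a *crossing at level $\eta$*. It satisfies $\sigma+\sum\beta_m<\eta$ and
$$\tfrac{1+\mu}2\rho=\sigma+\sum_m\beta_m\operatorname{Re}G(c_m,z),\qquad \varepsilon=\sum_m\beta_mN(c_m,\omega)\quad(\text{if }\omega<\pi).\tag{7}$$

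**Lemma A.3.** *If $\eta_a<\eta\le2(1+\mu)$, there is a crossing at level $\eta$. Conversely, a crossing at level $\eta$ with one mode and $\omega<\pi$ yields a two-dimensional quadratic with $0\prec hH\prec\eta I$ and spectral radius above one.*

*Proof.* Join a matrix $hH$ that is not stable to a small multiple of the identity, which is stable. Some matrix on this segment has spectral radius one. The eigenvalue $z=1$ is excluded by (6), since $q(1)=G(c,1)=0$. After conjugation we may take $0<\omega\le\pi$.

For the converse, $\beta=-\operatorname{Im}q/\operatorname{Im}G$ and $\sigma=-\operatorname{Re}(q+\beta G)$ are continuous in $z$. Move $z$ slightly outside the unit circle and apply Lemma A.2(ii). ∎

### A.3 Estimates for the Fast Recurrence

Assume $\mu\ge1/2$ and $\alpha\le1$. Put $u_t=\sum_{l=0}^{t-1}r_+^lr_-^{t-1-l}$. The recurrence gives
$$s_t-s_{t+1}=\alpha\sum_{l=0}^t\mu^{t-l}s_l.\tag{8}$$

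**Real roots.** Here $\mu\le r_-\le\sqrt\mu\le r_+<1$, and $s_t=r_+^t+(r_--\mu)u_t\ge r_+^t$. By (8), $s_t$ is decreasing.

**Non-real roots.** Write $r_\pm=\sqrt\mu\,e^{\pm i\vartheta}$ with $0<\vartheta<\pi/2$, and put $\Omega=k\vartheta$. Then
$$\begin{gathered}\alpha=(1-\sqrt\mu)^2+4\sqrt\mu\sin^2\tfrac\vartheta2,\qquad \Pi=(1-R)^2+4R\sin^2\tfrac\Omega2,\\ s_t=\mu^{t/2}\cos t\vartheta+\tfrac{\varepsilon-\alpha}2u_t,\qquad u_t=\mu^{(t-1)/2}\frac{\sin t\vartheta}{\sin\vartheta}.\end{gathered}\tag{9}$$
The negative of the discriminant is $(\alpha-(1-\sqrt\mu)^2)((1+\sqrt\mu)^2-\alpha)$, and $(1-\sqrt\mu)^2\le\varepsilon^2/2$. So if $\alpha\ge\varepsilon^2$, the roots are non-real and $\alpha/2\le4\mu\sin^2\vartheta\le4\alpha$. Use this when $\alpha>\varepsilon$, and $|u_t|\le t\mu^{(t-1)/2}$ otherwise. For all non-real roots we obtain
$$|s_t|\le(3+\varepsilon t)\mu^{t/2}.\tag{10}$$

**Small curvature.** Suppose $b=(k+1)c/2\le1$. Induction in (8) gives $1-b\le s_t\le1$ for $t\le k$. Also $|1-r_\pm|\le\max\{\varepsilon,\sqrt\alpha\}$. Hence
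$$b(1-b)(1-\gamma)\le1-s_k\le b,\qquad \Pi=kc\,\big(1+O(\gamma+\sqrt{kc})\big).\tag{11}$$

## Appendix B. Proof of Theorem 4.1

For $z=e^{i\omega}$, the sequence $X_te^{-i\omega t/k}$ has period $k$. Put $\nu_j=(\omega+2\pi j)/k$ for $j$ modulo $k$. Expanding in Fourier modes gives
$$1-G=\sum_j\frac{W_j\,c}{c+q_j},\qquad q_j=-k(1+\mu)(1-\cos\nu_j)+ik\varepsilon\sin\nu_j ,$$
where
$$W_j=\frac{\sin^2(\omega/2)}{k^2\sin^2(\nu_j/2)}\ \ \text{(Algorithm 1)},\qquad W_j=\frac{e^{i\omega}-1}{k(1-e^{-i\nu_j})}\ \ \text{(Algorithm 2)}.$$
For Algorithm 1 the weights are nonnegative and sum to $X_0=1$.

**Lower bound in (i).** The case $k=1$ is the heavy-ball method. Let $k\ge2$ and $\bar w=1-\cos(\pi/k)\le1$, so that $\bar\eta=(1+\mu)k\bar w\le2(1+\mu)$. We claim that $N(c,\omega)\le0$ whenever $c<\bar\eta$.

Up to a positive factor, $\operatorname{Im}G$ equals $\sum_j\cot(\nu_j/2)/|c+q_j|^2$. Take the $\nu_j$ in $(-\pi,\pi)$. In order of absolute value they are
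$$\frac\omega k,\quad-\frac{2\pi-\omega}k,\quad\frac{2\pi+\omega}k,\quad-\frac{4\pi-\omega}k,\ \dots$$
Pair each negative frequency with its predecessor. The positive member has the larger $|\cot(\nu/2)|$, so it suffices to show that it has the smaller $|c+q_j|$. With $w=1-\cos\nu_j$,
$$|c+q_j|^2/k^2=4\mu w^2-2\big((1+\mu)\alpha-\varepsilon^2\big)w+\alpha^2 .$$
The values $w<w'$ of each pair satisfy $w+w'\ge2\bar w$. For the first pair this follows from $w+w'=2-2\cos\frac\pi k\cos\frac{\pi-\omega}k$. For later pairs both values exceed $\bar w$. Since $\alpha\le(1+\mu)\bar w$, the quadratic increases from $w$ to $w'$ by at least
$$(w'-w)\big(8\mu\bar w-2(1+\mu)^2\bar w+2\varepsilon^2\big)=2\varepsilon^2(1-\bar w)(w'-w)\ge0 .$$
This proves the claim. By (7), a crossing at level $\bar\eta$ must therefore have $\omega=\pi$.

At $\omega=\pi$ every $j$ has $-\operatorname{Re}q_j\ge\bar\eta$. Thus $|G|\le1+c/(\bar\eta-c)=\bar\eta/(\bar\eta-c)$. Then (6) gives $2(1+\mu)<\bar\eta$, which is false. Hence $\eta_1\ge\bar\eta$.

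**The limit in (i).** For $k\le2$ we already have $\eta_1=\bar\eta=2(1+\mu)$. Let $k\ge3$ and $\eta>4k\sin^2(\pi/2k)$. Take $c=\bar\eta-k\varepsilon\sin(\pi/k)$ with $\mu$ near one. Fix $\sigma,\beta>0$, independent of $\mu$, small enough for the inequality in Lemma A.2(ii).

At $\omega=\pi$ every $c+q_j$ has negative real part. Keeping only $j=0$ gives
$$G(c,-1)\ge\frac{W_0\,c}{2k\varepsilon\sin(\pi/k)}\to\infty\qquad(\mu\to1).$$
So $q+\sigma+\beta G$ is eventually positive at $z=-1$. It tends to $-\infty$ as $z\to-\infty$, and hence has a root below $-1$. Thus $\eta_1\le\eta$ for $\mu$ near one.

**The bound $\eta_2\ge2\varepsilon$.** We follow Sun et al. (2019). Let $\Delta_i$ be the latest increment of block $i$, and $h_i\le h$ its stepsize. By smoothness and Young's inequality, an update of block $i$ decreases $f+\sum_l\mu|\Delta_l|^2/(2h_l)$ by at least $(\varepsilon/h_i-L/2)|\Delta_i^{\rm new}|^2$. If $hL<2\varepsilon$, the increments tend to zero. So do the gradients, and hence the iterates.

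**Upper bound in (ii).** Suppose $s_k<Q$, so that $T<0$ by (5). If $\eta>c+\varepsilon/|T|$, choose $\beta\in(\varepsilon/|T|,\eta-c)$. The function $q+\beta G$ vanishes at $z=1$, has derivative $\varepsilon+\beta T<0$ there, and tends to $+\infty$ as $z\to\infty$. For small $\sigma>0$, the function $q+\sigma+\beta G$ therefore has a root above one. Lemma A.2(ii) gives
$$\eta_2\le c+\frac{\varepsilon\Pi}{Q-s_k}\qquad\text{whenever }s_k<Q.\tag{12}$$
For $k=5$, $\mu=0.9$ and $c=0.35$, we have $s_5=0.2232\ldots$, $Q=0.59049$ and $\Pi=1.2334\ldots$. This gives $\eta_2(5,0.9)<0.69$.

For $\gamma<1/6$, take $c=4k\varepsilon/(k+1)$, so that $b=2\gamma$ in (11). Then $Q-s_k\ge\gamma(1-6\gamma)$. Since $\Pi\le kc$,
$$\eta_2\le\frac{8k\varepsilon}{(k+1)(1-6\gamma)}.\tag{13}$$

**Matching lower bound in (ii).** Fix $k$, let $\varepsilon\to0$, and consider crossings at levels $\eta=O(\varepsilon)$. Constants here may depend on $k$. If $\omega$ stayed away from zero along a subsequence, then $G=O(1)$, and (7) would give $\rho\to0$. So $\omega\to0$.

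By (6) and $c(\eta-c)\le\eta^2/4$, we have $\sum\beta_mc_m\le\eta^2/4$. Put
$$\zeta=\sum_m\frac{\beta_mc_m}{c_m+q_0},\qquad w^2=\sum_m\frac{\beta_mc_m}{|c_m+q_0|^2}.$$
Then $\operatorname{Im}\zeta=-w^2k\varepsilon\sin(\omega/k)$. Cauchy–Schwarz gives $|\zeta|\le\eta|w|/2\le\eta(1+w^2)/4$.

For $j\ne0$, we have $W_j=O(\omega)$ and $|c_m+q_j|$ is bounded below. The imaginary part of (6) thus reads
$$\varepsilon\sin\omega=\operatorname{Im}(W_0\zeta)+O(\varepsilon^2\omega).$$
Here $W_0=|W_0|e^{i\lambda\omega}$ with $\lambda=(k+1)/2k$ and $|W_0|\to1$. Dividing by $\omega$ gives
$$(1-o(1))\,\varepsilon(1+w^2)\le\lambda\eta(1+w^2)/4 .$$
So $\eta\ge(1-o(1))\,8k\varepsilon/(k+1)$. With Lemma A.3 and (13), this proves (ii). ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Estimates for Linear Drift

**Lemma C.1.** *Consider Algorithm 1 with $\mu\ge1/2$, $\alpha\le1$ and $z=e^{i\omega}$, $0<\omega\le\pi$.*

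*(a) We have $|G|\le\frac2{1+R}+O\big(\frac{\sqrt\rho}{1-R}\big)$. For non-real roots the first term can be omitted.*

*(b) If $\alpha<\varepsilon^2$ and $\rho\le(1-R)^2/9$, then $N\le0$.*

*(c) If $\alpha\ge\varepsilon^2$, put $Y=\dfrac{1+\mu-\varepsilon^2/\alpha}{2k\sqrt\mu\sin\vartheta}$. Then $T\lesssim Y\asymp(kc)^{-1/2}$, and*
$$|D_0|\le\sqrt\Pi\,(T+Y),\qquad|\Lambda+R(1-Q)Y\sin\Omega|\le RT\Pi,\qquad(1-Q)|\sin\Omega|\le\Pi .$$

*Proof for real roots.* We have $[r_+]/k\le D_0\le1$, $T\Pi=\varepsilon[r_+][r_-]/k$ and $1-Q=\varepsilon[\mu]$. Also
$$[r_-]-[\mu]=\sum_{t<k}r_-^t(1-r_+^t)\le[r_-](1-R_+).$$
Therefore $\Lambda\le T\Pi(1-R_+)=T\Pi^2/(1-R_-)$. Since $R_-\le R$, (b) follows from (4).

For (a), note that
$$T(1-R_+)\le\frac\varepsilon{1-r_-}\le1+\frac{1-r_+}{1-r_-}\le1+\frac{1-R_+}{1-R_-}.$$
Thus (2) gives
$$|G|\le\frac{\sqrt\rho}{|z-R_+|}\Big(1+\frac{\sqrt\rho+1-R_+}{1-R_-}\Big).$$
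Since $|z-R_+|^2=(1-R_+)^2+R_+\rho$, the first factor is at most $\min\{2/(1+R_+),\sqrt\rho/(1-R_+)\}$. Hence $|G|\le2/(1+R)+3\sqrt\rho/(1-R)$.

*Proof for non-real roots.* By (2) and (10), $|G|\le(\sqrt\rho/k)\sum_t|s_t|\lesssim\sqrt\rho/\gamma$. This proves (a).

The sequence $s_t-\mu s_{t-1}$ solves the fast recurrence with initial values $\varepsilon$ and $\varepsilon-\alpha$. Its value at $t=k$ is $c(T-D_0)$. Solving the recurrence, with $\chi=(1+\mu-\varepsilon^2/\alpha)/2k$, gives
$$D_0=T(1-R\cos\Omega)+\chi u_k,\qquad \Lambda=RT\big(2R-(1+Q)\cos\Omega\big)-(1-Q)\chi u_k .$$
We use the identities
$$(1-R\cos\Omega)^2+R^2\sin^2\Omega=\Pi,\qquad\big(2R-(1+Q)\cos\Omega\big)^2+(1-Q)^2\sin^2\Omega=\Pi^2 .$$

If $\alpha<\varepsilon^2$, then $|\chi|\le\varepsilon T$ and $|u_k|\le2kR$. So $(1-Q)|\chi u_k|\le4(1-R)\gamma RT\le8T\Pi$. Thus $\Lambda\le9T\Pi$, and (b) follows from $\Pi\ge(1-R)^2$.

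If $\alpha\ge\varepsilon^2$, then $\chi\asymp1/k$, $\sin\vartheta\asymp\sqrt\alpha$ and $\chi u_k=RY\sin\Omega$. Also $T=\varepsilon/c\le(kc)^{-1/2}$. The two identities now give (c). ∎

We record two consequences.

- For non-real roots, $|1-R_\pm|=\sqrt\Pi\ge1-R$. Hence $|P(z)|\asymp\Pi$ if $\rho\le(1-R)^2/4$, and $|P(z)|/\Pi\to1$ if $\rho/(1-R)^2\to0$.
- By (7) and (a), a crossing at level $\eta\le1$ has $\rho\lesssim\eta\,(1+\sqrt\rho/(1-R))$. Hence
$$\rho\lesssim\eta\quad\text{for every crossing at a level }\eta\le(1-R)^2.\tag{14}$$

### C.2 Algorithm 1

**Lower bound.** Theorem 4.1 gives $\eta_1\ge2/k$. It remains to exclude crossings at level $\eta=\delta\min\{1,\Phi\}$, for a small absolute constant $\delta$.

We have $\min\{1,\Phi\}\lesssim(1-R)^2$. This is clear for $\gamma\ge1$, and for $\gamma\le1$ it follows from $k\varepsilon^2\le\gamma^2$. By (14), a crossing therefore has $\rho\lesssim\eta$ and $\rho\le(1-R)^2/9$. In particular $\omega<\pi$.

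Modes with $\alpha<\varepsilon^2$ have $N\le0$ by Lemma C.1(b). For the others, part (c) gives $\Lambda\le\Pi(T+RY)$. Since $c<\eta$,
$$\frac{\rho\Lambda}{T\Pi^2}\le\frac19+O\Big(\frac{\eta^{3/2}R}{\varepsilon\sqrt k\,(1-R)^2}\Big)=\frac19+O\big((\eta/\Phi)^{3/2}\big)<1 .$$
So every mode has $N\le0$, contradicting (7).

**Upper bound.** Let $\eta=M\max\{1/k,\Phi\}$, for a large absolute constant $M$. Implied constants below do not depend on $M$. Since $\eta_1\le4$, we may assume $\eta\le1/4$, so that $k\ge M$. We also have $\eta\gtrsim Mk\varepsilon^2$: use $1/k\ge k\varepsilon^2$ if $\gamma\le1$, and $\Phi^3\gtrsim k\varepsilon^2e^\gamma\gtrsim(k\varepsilon^2)^3$ otherwise.

As $k\eta\ge M$, we can choose
$$\Omega\in\big[\tfrac14\sqrt{k\eta},\tfrac12\sqrt{k\eta}\big],\qquad\Omega\equiv-(1-R)\pmod{2\pi}.$$
Define $c$ from $\vartheta=\Omega/k$ by (9). For large $M$,
$$\eta\lesssim c\le\eta/2,\qquad\alpha\ge\varepsilon^2,\qquad\Pi\asymp(1-R)^2,\qquad Y/T\asymp\frac{\sqrt\eta}{\varepsilon\sqrt k}\gtrsim\sqrt M .$$
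Lemma C.1(c) then gives $\Lambda\gtrsim RY\Pi$.

Choose $\omega$ so that $\rho=\frac14\min\{\eta,(1-R)^2\}$. Then $|P(z)|\asymp\Pi$, and (2) gives $|G|\lesssim\sqrt\rho\,Y\lesssim1$. Put $\beta=\varepsilon/N$. There are two cases.

- If $\rho=\eta/4$, then $\rho\Lambda/(T\Pi^2)\gtrsim(\eta/\Phi)^{3/2}\ge\sqrt M$. Thus $N\gtrsim\sqrt M\,T$. It follows that $0<\beta\lesssim\eta/\sqrt M$ and $\beta|G|\lesssim\rho/\sqrt M$.
- Otherwise $(1-R)^2<\eta\le1/4$, so $R\ge1/2$ and $\sqrt\rho\asymp\gamma$. Now $\rho\Lambda/\Pi^2\gtrsim Y\gtrsim\sqrt M\,T$, so $N\gtrsim Y$. Again $0<\beta\lesssim\eta/\sqrt M$, and $\beta|G|\lesssim\varepsilon\sqrt\rho\asymp\rho/k\le\rho/M$.

In both cases $\sigma=\frac{1+\mu}2\rho-\beta\operatorname{Re}G$ lies in $(0,2\rho)$, and $\sigma+2\beta<\eta$. Since $\eta/(\eta-c)\le2$, this is a one-mode crossing at level $\eta$. Lemma A.3 supplies the divergent quadratic.

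### C.3 Algorithm 2

**Lower bound.** If $\gamma\le1$, then $\Psi\asymp\varepsilon$, and $\eta_2\ge2\varepsilon$ suffices. Let $\gamma>1$, $c\le1$ and $|z|=1$.

For real roots, $Q\le R_+\le s_k\le1$, so $N\le0$ by (4) and (5). Since $D_m$ decreases to zero, summation by parts in (2) gives $|G|\le2$.

For non-real roots, $|P(z)|\ge(1-R)^2\gtrsim1$, $\Pi\le4$ and $|s_k|\le(3+\gamma)R$. So $|G|\lesssim1$ and $N\lesssim(1+\gamma)R$.

Consider a crossing at level $\eta=\delta\min\{1,\Psi\}$. The first equation of (7) gives $\rho\lesssim\delta$, so $\omega<\pi$. The second gives $\varepsilon\lesssim\eta(1+\gamma)R\le\delta\varepsilon$. This is impossible for small $\delta$.

**Upper bound.** For $\gamma\le1/12$, use (13). Let $\gamma>1/12$. Since $\Psi\gtrsim\varepsilon$ and $\eta_2\le4$, we may assume that $\varepsilon$ is below a small absolute constant.

Take $\Omega=3\pi/2$. Then $\vartheta=3\pi\varepsilon/2\gamma$ and $\alpha\le\varepsilon^2+\vartheta^2\lesssim\varepsilon^2$. In particular $\alpha\le\varepsilon/2$ and $c\lesssim\varepsilon\gamma$. By (9),
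$$\Pi\le2,\qquad s_k\le-\frac{\varepsilon R}{4\vartheta}=-\frac{\gamma R}{6\pi}.$$
Now (12) gives $\eta_2\lesssim\varepsilon\gamma+\varepsilon/(\gamma R)\lesssim\Psi$, because $\gamma^2R\lesssim1$. ∎

## Appendix D. Proof of Theorem 4.2

Fix $\xi>0$ and put $\eta=\xi\varepsilon^{3/4}$. Constants in this appendix may depend on $K$ and $\xi$. We have $\gamma\sim K\varepsilon^{1/4}$, $1-R\sim\gamma/2$ and $\eta=o(\gamma^2)$.

By (14), only $\rho=O(\eta)$ matters. In this range Lemma C.1(a) gives $|G|\le1+o(1)$ uniformly for $c<\eta$, and $G=o(1)$ for non-real roots. Put
$$a_j=12\sqrt3\,\pi^3j^3/K^4 .$$

**Step 1: the shape of a resonance.** Suppose $\Omega=2\pi j+\gamma d$, with $j\ge1$ fixed and $d$ bounded. Then
$$kc\to4\pi^2j^2,\qquad Y\to\frac1{2\pi j},\qquad|P(z)|\sim\Pi\sim\gamma^2(\tfrac14+d^2).$$
By (4) and Lemma C.1(c),
$$\frac NT=-1+\frac{\rho\,c}{2\pi j\,\varepsilon\gamma^2}\cdot\frac{-d}{(\frac14+d^2)^2}+o(1).$$
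The last fraction has maximum $3\sqrt3/2$, attained at $d=-1/(2\sqrt3)$. Also $c^2/(\varepsilon\gamma^2)\to16\pi^4j^4/K^4$. Hence
$$N/T\le a_j\rho/c-1+o(1),\tag{15}$$
with equality for that value of $d$.

**Step 2: only resonant modes have negative friction.** Suppose $c<\eta$ and $N>0$. Lemma C.1(b) gives $\alpha\ge\varepsilon^2$. Since $\rho\le\Pi/2$, part (c) gives
$$\tfrac12T\Pi^2<-\rho R(1-Q)Y\sin\Omega\le\rho Y\Pi .$$
So $\sin\Omega<0$, and $\Pi=O\big(\eta^{3/2}/(\varepsilon\sqrt k)\big)=O(\gamma^2)$. By (9), $\Omega=O(\sqrt{kc})=O(1)$ and $\sin^2(\Omega/2)=O(\gamma^2)$. As $\Omega>\pi$, we obtain $\Omega=2\pi j+O(\gamma)$ with $j\ge1$ bounded. Thus Step 1 applies along subsequences.

**Step 3: lower bound.** Suppose there are crossings at level $\eta$ along a sequence $\varepsilon\to0$. Let $J$ be the set of modes with $N>0$, and put $\tau=\sum_{m\in J}\beta_m/(\eta-c_m)$. By (6), $\tau<1$. Equations (6) and (7) give
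$$\rho\le\sigma+\sum_{m\notin J}\beta_m+o(\eta)\le\eta(1-\tau)+o(\eta),\qquad \varepsilon\le\tau\max_{m\in J}\,(\eta-c_m)N(c_m,\omega).$$
Take a maximizing mode. Pass to a subsequence on which its index $j$ is constant, $\tau$ converges, and $\eta/c\to v^2=\xi K/(4\pi^2j^2)\ge1$. Write $\tau$ also for the limit. Since $T=\varepsilon/c$, (15) yields
$$1\le\tau(v^2-1)\big(a_jv^2(1-\tau)-1\big).\tag{16}$$
This forces $v>1$ and $0<\tau<1$. Rearranging,
$$a_jv^2(v^2-1)\ge\frac1\tau+\frac{v^2}{1-\tau}\ge(1+v)^2,$$
where the last inequality is an equality at $\tau=1/(1+v)$. The function $v^2(v-1)/(v+1)$ increases on $[1,\infty)$. So $v\ge v_j$, and therefore $\xi\ge\Xi(K)$.

**Step 4: upper bound.** Let $\xi>\Xi(K)$. Then $v=\sqrt{\xi K}/(2\pi j)$ exceeds $v_j$ for some $j$, and (16) is strict for $\tau=1/(1+v)$. Choose
$$\Omega=2\pi j-\frac\gamma{2\sqrt3},\qquad\rho=\eta(1-\tau),\qquad\beta=\frac\varepsilon N,\qquad\sigma=\tfrac{1+\mu}2\rho-\beta\operatorname{Re}G .$$
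By equality in (15), $\beta/(\eta-c)$ converges to some $\tau'\in(0,\tau)$. Also $\sigma\sim\eta(1-\tau)$. Hence $\sigma>0$ and $\sigma+\eta\beta/(\eta-c)<\eta$ for small $\varepsilon$. This is a one-mode crossing. Together with Step 3 and Lemma A.3, it proves convergence to $\Xi(K)$.

**Step 5: minimization.** For all $k$ we have $(1-R)^4/R^2\gtrsim\gamma^4$, and so $\Phi\gtrsim\varepsilon^2k^{5/3}$. By Theorem 3.2, any $k$ with $\eta_1=O(\varepsilon^{3/4})$ has $k\varepsilon^{3/4}$ in a compact subset of $(0,\infty)$. Passing to subsequences shows that $\varepsilon^{-3/4}\inf_k\eta_1\to\inf_K\Xi(K)$.

Parametrized by $v=v_j$, the $j$-th branch of $\Xi$ equals
$$4\pi^2j^{5/4}\Big(\frac{v^6(v+1)}{12\sqrt3\,\pi^3(v-1)}\Big)^{1/4}.$$
Its unique minimum has $j=1$ and $3v^2-v-3=0$, that is, $v=v_*$. ∎

## Appendix E. Proof of Theorem 5.1

Put $\ell=hL/\kappa$, so that the spectrum of $hH$ lies in $[\ell,hL]$.

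### E.1 Acceleration with Drift

Take $hL=\delta/k$ and $\varepsilon=\sqrt\ell$, for a small absolute constant $\delta$. We show that every eigenvalue has $|z|<1-\varepsilon/8$. This suffices because $\varepsilon=\sqrt{\delta/(k\kappa)}$.

Every fast mode has $kc\le\delta$, and $\gamma\le\sqrt\delta$. By Section A.3,
$$0\le D_0\le1,\qquad T\Pi=\gamma\,(1+O(\sqrt\delta)),\qquad R_\pm=1+O(\sqrt\delta).$$
Non-real roots have modulus $\sqrt\mu$. Real roots satisfy $1-r_+\ge\alpha/\varepsilon\ge\varepsilon/k$. In both cases $|R_\pm|\le e^{-\varepsilon/2}\le1-3\varepsilon/8$.

We also have $4\Lambda\le T\Pi^2$. For $k\ge2$, let $\omega\to\pi$ in the inequality $N\le0$ of Appendix B. For $k=1$, $\Lambda=0$.

Theorem 4.1 gives $|z|<1$. Suppose $|z|\ge1-\varepsilon/8$, and apply Lemma A.2(i) with $\eta=2\delta/k$. There are three cases.

- Suppose $\operatorname{Re}z\le0$. Then $|q(z)|=|z-1||z-\mu|/|z|\ge1$ and $G=O(1)$. This contradicts (6), since $\sigma+\sum\beta_m<2\delta$.
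- Suppose $\operatorname{Re}z>0$ and $z$ is not real. Then $\rho\le2$, so the numerator in (3) is at least $\Pi(T\Pi/2-\varepsilon/4)>0$. Also $\operatorname{Im}q(z)/\operatorname{Im}z=1-\mu/|z|^2>0$. The imaginary part of (6) cannot vanish.
- Suppose $z=1-g$ with $0<g\le\varepsilon/8$. Then $g\le|1-R_\pm|/3$, so $P(z)\ge4\Pi/9$. By (2), $G\ge-3g\varepsilon/c$, and $q(z)\ge-3g\varepsilon$. Now (6) gives $\sigma\le\frac38\ell\,(1+\sum\beta_m/c_m)$. This contradicts the last assertion of Lemma A.2(i).

### E.2 No Acceleration without Drift

Suppose some $(h,\mu)$ gives spectral radius at most $1-g$ on the whole class, with $g>0$. We show that $g\lesssim k/\kappa$.

The choice $H=LI$ gives $hL<4$. For $H=(L/\kappa)I$, the two slow eigenvalues satisfy $z_1z_2=\mu$ and $(1-z_1)(1-z_2)=\ell$. One has modulus at most $\sqrt\mu$, so the other is within $2\ell/\varepsilon$ of one. Therefore
$$g\le\min\Big\{1,\frac{2hL}{\kappa\varepsilon}\Big\}.\tag{17}$$

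Let $M$ be a large absolute constant, and put $c=\max\{M\varepsilon,3\ell\}$. If $2c>hL$, then $hL<2M\varepsilon$ or $\kappa<6$. If $kc>1/M$, then $\varepsilon>1/(M^2k)$ or $\kappa<12Mk$. In each of these cases (17) gives $g\lesssim k/\kappa$.

In the remaining case, $2c\le hL$, $kc\le1/M$ and $\gamma\le kc/M$. Choose $z=e^{i\omega}$ with $\rho=c/2$. By (11), up to relative errors $O(M^{-1/2})$,
$$\Pi\approx kc,\qquad 1-s_k\approx Q-s_k\approx\tfrac{k+1}2c,$$
$$P(z)/z=\Pi-\tfrac{1+Q}2\rho+i(1-Q)\sin\omega\approx(k-\tfrac12)c .$$
Equations (2), (4) and (5) give $G=O(1)$ and $N\approx(k+1)/(2k-1)$. So (7) is solved by $\beta=\varepsilon/N=O(c/M)$ and some $\sigma\approx c/2$.

For large $M$, the matrix in Lemma A.2(ii) then has spectrum in $[c/3,2c]\subseteq[\ell,hL]$. Its cycle has an eigenvalue on the unit circle, contradicting $g>0$. ∎
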